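# Two Gaussian matrices coupled in a chain. The probability of a large common gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two coupled Gaussian hermitian matrices in the bulk scaling limit, we find the probability that the same interval $(-s,s)$ is free of the eigenvalues of both. The result holds as $s\to\infty$, up to a factor $1+o(1)$, for every value of the scaled coupling. At fixed coupling, Dyson's formula for one matrix acquires a term in $s^{4/3}$, a new logarithm and a new constant. When the coupling weakens with $s$, there is a third order phase transition, described by the Tracy–Widom distribution.

## 1. Introduction

We begin with a single $n\times n$ hermitian matrix with density proportional to $\exp(-\operatorname{tr}A^2)$. As $n\to\infty$, the probability that it has no eigenvalue in $|x|<s/\sqrt{2n}$ tends to $E_1(s)$, the Fredholm determinant on $(-s,s)$ of the kernel $K_{\sin}(x,x')=\sin(x-x')/\pi(x-x')$. For large $s$,

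$$\log E_1(s)=-\frac{s^2}2-\frac14\log s+\frac1{12}\log2+3\zeta'(-1)+o(1).\tag{1.1}$$

This formula is due to des Cloizeaux and Mehta and to Dyson [1]. Its successive terms were proved in [2–4].

Now take a chain of $p$ hermitian matrices with density proportional to

$$\exp\Big[-\operatorname{tr}A_1^2-\sum_{j=1}^{p-1}\frac{\operatorname{tr}(A_{j+1}-qA_j)^2}{1-q^2}\Big],\qquad q=e^{-\tau/n}.\tag{1.2}$$

The correlation functions of such chains were found by Eynard and Mehta [5]. Mahoux, Mehta and Normand [6] expressed the spacing functions through a Fredholm determinant, and left open its evaluation for given domains.

As $n\to\infty$, the probability that none of the $p$ matrices has an eigenvalue in $|x|<s/\sqrt{2n}$ tends to a limit $E_p(s,\tau)$. This limit is the Fredholm determinant, on $p$ copies of $(-s,s)$, of the extended sine kernel [7, 8]

$$K_{jl}(x,x')=\frac1{2\pi}\int\big(\mathbf 1_{|k|<1}-\mathbf 1_{j<l}\big)\,e^{(j-l)\tau k^2+ik(x-x')}\,dk.\tag{1.3}$$

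Tracy and Widom [7] and Adler and van Moerbeke [8] derived differential equations for such determinants. Eq. (1.1) has been extended to several intervals and to generating functions [9], and to finite temperature [10]. Those extensions concern scalar kernels. To our knowledge the analogue of Eq. (1.1) for coupled matrices has not been found. We obtain it for $p=2$ and all $\tau\ge0$.

Set

$$u=\frac\tau s,\qquad \epsilon=\Big(\frac u4\Big)^{1/3},\qquad N=s\epsilon=\Big(\frac{s^2\tau}4\Big)^{1/3},\qquad y=(3s)^{2/3}(1-2\epsilon^2).\tag{1.4}$$

Let $F_2$ be the Tracy–Widom distribution of the unitary ensemble, and define

$$\Phi(N)=\det\big[1-(1-e^{-N^3/4x^2})K_{\sin}\big]_{L^2(\mathbb R)}.\tag{1.5}$$

This is the mean of $\exp(-\frac14N^3\sum x_j^{-2})$ over the sine process, so it is positive and continuous for $N\ge0$. We show in the appendix that

$$\log\Phi(N)=-\frac9{16}N^2-\frac1{12}\log\frac{3N}4+\zeta'(-1)+O(1/N),\qquad N\to\infty.\tag{1.6}$$

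**Theorem.** *Let $s\to\infty$, with $\tau\ge0$ depending on $s$ in any way.*

*(a) If $y$ stays bounded below, then*

$$E_2(s,\tau)\sim E_1(s)\,\Phi(N)^2\,e^{\tau^2/16}\,h_{\rm I}\,F_2(y),\qquad h_{\rm I}=(1+\epsilon^2)^{-1/8}(1+2\epsilon^2)^{-1/4}.\tag{1.7}$$

*(b) If $y\to-\infty$, then, with $a=(1-2/u^2)^{1/2}$,*

$$E_2(s,\tau)\sim E_1(s)^2\,e^{s^4/8\tau^2}\,h_{\rm II},\qquad h_{\rm II}=\Big[\frac{2(1+a)}{a(3+a)}\Big]^{1/4}.\tag{1.8}$$

Here $\sim$ means that the ratio tends to 1. We note three consequences.

*Fixed coupling.* For fixed $\tau>0$, Eqs. (1.1), (1.6) and (1.7) give

$$\begin{aligned}\log E_2(s,\tau)={}&-\frac{s^2}2-\frac98\Big(\frac\tau4\Big)^{2/3}s^{4/3}-\frac{13}{36}\log s+\frac{\tau^2}{16}-\frac1{18}\log\tau\\&+\frac{19}{36}\log2-\frac16\log3+5\zeta'(-1)+o(1).\end{aligned}\tag{1.9}$$

*The transition.* For fixed $u$, the quantity $-s^{-2}\log E_2(s,us)$ tends to

$$f(u)=\begin{cases}\dfrac12+\dfrac98\Big(\dfrac u4\Big)^{2/3}-\dfrac{u^2}{16},&0\le u\le\sqrt2,\\[2mm]1-\dfrac1{8u^2},&u\ge\sqrt2.\end{cases}\tag{1.10}$$

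At $u=\sqrt2$ the functions $f,f',f''$ are continuous, while $f'''$ jumps by $\sqrt2/3$. Third order transitions are known in other free fermion problems [10, 11].

*Longer chains.* For fixed $p\ge2$ and $\tau>0$, the correction is still of exact order $s^{4/3}$:

$$(p-1)^{2/3}+o(1)\le\frac{-\log E_p(s,\tau)-s^2/2}{9N^2/8}\le p-1+o(1).\tag{1.11}$$

Indeed, dropping the conditions on the inner matrices gives $E_p(s,\tau)\le E_2(s,(p-1)\tau)$. In the other direction, (1.2) is a stationary Markov chain with a positive self-adjoint transition operator $\mathcal T$. If $I$ is the indicator of the gap, the joint gap probability is $\langle I,(I\mathcal TI)^{p-1}I\rangle$. Jensen's inequality for the spectral measure gives $E_p/E_1\ge(E_2/E_1)^{p-1}$, and Eq. (1.11) follows from Eq. (1.9). We do not determine the coefficient for $p\ge3$, nor do we treat unequal intervals.

The proof is a steepest descent analysis of a $4\times4$ Riemann–Hilbert problem, in the manner of [3, 12]. Riemann–Hilbert problems for the multi-time Airy and Pearcey kernels were introduced by Bertola and Cafasso [13]. The idea of fixing a constant by estimates that remain uniform up to a solvable limit comes from the Riemann–Hilbert proofs in [4].

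The constants in (a) and (b) are obtained independently, which provides a check. Where the two formulas overlap, they agree if and only if $F_2(y)\sim2^{1/24}e^{\zeta'(-1)}|y|^{-1/8}e^{-|y|^3/12}$ as $y\to-\infty$. This is the known tail [14].

## 2. The determinant $E_2(s,\tau)$

Under Fourier transformation, the indicator of $(-s,s)$ becomes the projection $S$ with kernel $\sin s(k-k')/\pi(k-k')$. Let $P$ be the indicator of $(-1,1)$, and put $Q=1-P$ and $g=e^{-\tau k^2}$. Then

$$E_2=\det(1-S\hat KS),\qquad \hat K=\begin{pmatrix}P&-gQ\\g^{-1}P&P\end{pmatrix}.\tag{2.1}$$

Put $\mathcal R=S(1-SPS)^{-1}S$ and $B=Q\mathcal RP$. Since $E_1=\det(1-SPS)$, taking the Schur complement gives

$$E_2=E_1^2\det(1+g^{-1}B^*gB).\tag{2.2}$$

In particular $E_2>0$. Also $E_2(s,0)=E_1(s)$. From now on $\tau>0$.

We write $e_{ij}$ for matrix units and $\sigma_1,\sigma_3$ for Pauli matrices. Set

$$\Sigma_s=\operatorname{diag}(1,1,-1,-1),\quad\Sigma_\tau=\operatorname{diag}(-1,1,-1,1),\quad\Theta=isk\,\Sigma_s+\tfrac12\tau k^2\,\Sigma_\tau.$$

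We factor $\hat K=(g^{\sigma_3/2}K_1)(K_2g^{-\sigma_3/2})$, where $(K_1,K_2)$ is $(1+e_{21},1)$ for $|k|<1$ and $(e_{11},-e_{12})$ for $|k|>1$. Both factors are bounded and square integrable. A cyclic permutation and a transposition give $E_2=\det(1-\mathcal K)$, with

$$\mathcal K(k,k')=\frac{\mathbf f(k)^T\mathbf h(k')}{k-k'},\qquad\mathbf f=e^{\Theta}\binom{K_1}{K_1},\qquad\mathbf h^T=\frac1{2\pi i}(K_2,\,-K_2)\,e^{-\Theta}.$$

This kernel is integrable in the sense of [15, 3]. Define $\mathbf F^T=(1-\mathcal K)^{-1}\mathbf f^T$ and $\mathbf H=\mathbf h(1-\mathcal K)^{-1}$. By that theory,

$$Y(k)=1-\int\frac{\mathbf F\mathbf h^T(k')}{k'-k}dk',\qquad Y(k)^{-1}=1+\int\frac{\mathbf f\,\mathbf H^T(k')}{k'-k}dk'\tag{2.3}$$

gives the unique solution of the following problem. The matrix $Y$ is analytic off $\mathbb R$, tends to 1 at infinity, is at most logarithmically singular at $\pm1$, and satisfies $Y_+=Y_-e^\Theta Je^{-\Theta}$, where

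$$J=1+e_{12}-e_{34}+e_{32}-e_{14}-P(k)\,(1,1,1,1)^T(1,1,-1,-1).\tag{2.4}$$

By uniqueness $Y(-k)=XY(k)X$, where $X$ is the permutation matrix $1\leftrightarrow3$, $2\leftrightarrow4$.

The kernels $\partial_s\mathcal K=i\,\mathbf f^T\Sigma_s\mathbf h$ and $\partial_\tau\mathcal K=\frac12(k+k')\mathbf f^T\Sigma_\tau\mathbf h$ have finite rank. Write $Y=1+Y_1/k+Y_2/k^2+\cdots$. Comparing $-\operatorname{tr}(1-\mathcal K)^{-1}\partial\mathcal K$ with Eq. (2.3) gives

$$\partial_s\log E_2=-i\operatorname{tr}(Y_1\Sigma_s),\qquad\partial_\tau\log E_2=-\tfrac12\operatorname{tr}\big[(2Y_2-Y_1^2)\Sigma_\tau\big].\tag{2.5}$$

In both cases the right side is the coefficient of $1/k$ in $\operatorname{tr}(Y^{-1}Y'\,\partial\Theta)$.

## 3. The matrix $Y$ for large $s$

Fix a small $\eta>0$. We treat three ranges:

- (I) $0<u\le\sqrt2-\eta$;
- (C) $|u-\sqrt2|\le\eta$, with $y$ bounded below;
- (II) $u>\sqrt2$.

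### The exponents

Take $(\sigma,\delta)=(1/2\epsilon,\ \epsilon/2)$ in (I) and (C), and $(\sigma,\delta)=(1/u,\ 1/2u)$ in (II). The two choices agree at $u=\sqrt2$, and both satisfy $u\sigma^2=2\delta$. Put

$$r_1=\sigma-\delta,\qquad r_a=\sigma+\delta,\qquad b^2=1+r_1^2,\qquad a^2=b^2-r_a^2.$$

Thus $a=0$ in (I) and (C), while in (II) $a$ is as in the theorem.

The odd function $\rho(k)=-i\sqrt{k^2-b^2}\sim-ik$ maps the complement of $[-b,b]$ onto itself. Define

$$\lambda(\rho)=-\Big[1+\frac u2(\rho-\delta)\Big]\sqrt{(\rho-r_1)(\rho+r_a)},\qquad\lambda_2=\lambda(\rho),\quad\lambda_1=-\lambda(-\rho),\tag{3.1}$$

where the root is cut along $[-r_a,r_1]$ and behaves like $\rho$ at infinity. Let $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,-\lambda_2,-\lambda_1)$. Expansion at infinity gives, with a constant $\ell$,

$$\Lambda=\frac\Theta s+\ell\,\Sigma_\tau+\frac{i\mu_1}k\Sigma_s+\frac{\mu_2}{k^2}\Sigma_\tau+O(k^{-3}),$$

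$$\mu_1=-\tfrac12+\sigma\delta-\tfrac32\delta^2,\qquad\mu_2=\tfrac38\delta\sigma^2-\delta^3.$$

With $f$ given by the first line of Eq. (1.10) in (I) and (C), and by the second in (II),

$$4s\mu_1=-\partial_s(s^2f),\qquad4s\mu_2=\partial_\tau(s^2f).\tag{3.2}$$

On $(-b,b)$ the boundary values satisfy

$$\lambda_{1-}=\operatorname{sgn}(|k|-1)\,\lambda_{2+},\qquad\lambda_{2-}=\operatorname{sgn}(|k|-a)\,\lambda_{1+}.\tag{3.3}$$

Let $W(\rho)=\sqrt{(r_1-\rho)(r_a+\rho)}$, positive on $(-r_a,r_1)$. For $k$ in the first quadrant,

$$\lambda_2=i\Big[1+\frac u2(\rho-\delta)\Big]W(\rho),\qquad\frac{d\lambda_2}{dk}=ik\,G(\rho),\qquad G(\rho)=\frac{1+u(\rho+\delta)}{W(\rho)}.\tag{3.4}$$

The same formulas hold for $\lambda_1$ with $\rho$ replaced by $-\rho$. Finally, $u\sigma^2=2\delta$ implies

$$\lambda_2^2-\lambda_1^2=2u\rho^3.\tag{3.5}$$

**Lemma 1.** *Suppose $u\sigma\le1$, which holds in (I), in (II) and at $u=\sqrt2$. Then:*

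1. *For real $|k|>b$, $\operatorname{Re}\lambda_2=-\operatorname{Re}\lambda_1$ is positive and increases with $|k|$.*
2. *On $(-1,1)$, $\lambda_{2+}<0$. On $(-a,a)$, $0<\lambda_{1+}<-\lambda_{2+}$.*
3. *Just above the real set $|k|>a$, $\operatorname{Re}\lambda_1<0$. In (I) this also holds just above $0$.*
4. *Just above $(-b,b)$, $\operatorname{Re}\lambda_2<-|\operatorname{Re}\lambda_1|$.*

*Proof.* Since $\lambda_j(-\bar k)=\overline{\lambda_j(k)}$, we may take $k\ge0$. For $k>b$ we have $\rho=-it$ with $t>0$, so $\lambda_1=-\bar\lambda_2$. Moreover

$$\arg G(-it)=-\arctan\frac{ut}{1+u\delta}-\frac12\arctan\frac t{r_1}+\frac12\arctan\frac t{r_a}$$

lies in $(-\pi,0)$. As $\lambda_2(b)$ is imaginary, this proves 1. Statement 2 follows from Eqs. (3.1) and (3.5).

The condition $u\sigma\le1$ makes $G$ positive on $(-r_a,r_1)$. Also $G(\rho)>G(-\rho)$ for $0<\rho<r_1$. The function $\lambda_{1+}$ is imaginary on $[a,b]$, and $\lambda_{2+}$ is imaginary on $[1,b]$. The Cauchy–Riemann equations, with 1 and 2, now give 3 and 4. At $k=1$ we use that $\lambda_2$ behaves like a positive multiple of $i\sqrt{k-1}$. At $k=0$ in (I) we use that $kG(-\rho)$ has a positive limit. ∎

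### The lenses

Take two bounded domains in the upper half plane, symmetric about the imaginary axis. The domain $\Omega_1$ rests on $(-b,b)$. The domain $\Omega_2$ rests on $a<|k|<b'$, for some $b'>b$. In (I) its upper boundary passes above 0. Put

$$U=1+e_{21}-e_{43}-e_{13}-e_{24},\qquad V=1-e_{14}.$$

In the upper half plane define

$$T=e^{s\ell\Sigma_\tau}\,Ye^{\Theta}\,U^{-1}V^{-1}e^{-s\Lambda},\tag{3.6}$$

where $U^{-1}$ is present only in $\Omega_1$ and $V^{-1}$ only in $\Omega_2$. In the lower half plane define $T(k)=XT(-k)X$. Then $T\to1$ at infinity, and the jumps have the form $T_+=T_-e^{s\Lambda_-}\tilde Je^{-s\Lambda_+}$. All arcs run from left to right.

On the upper boundary of $\Omega_2$, $\tilde J=V$. On that of $\Omega_1$, $\tilde J=U$ outside $\Omega_2$ and $\tilde J=VUV^{-1}=1+e_{21}-e_{43}$ inside it.

For the real axis, let $L_{ij}=e_{ij}-e_{ji}$ and $\Pi=L_{12}-L_{34}$. Let $[m]_{ij}$ be the unit matrix with its principal $(i,j)$ block replaced by the $2\times2$ matrix $m$. Multiplying out Eq. (2.4) gives

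$$\tilde J=\begin{cases}J,&|k|>b',\\1+e_{12}-e_{34},&b<|k|<b',\\\Pi,&1<|k|<b,\\\Pi\left[\begin{smallmatrix}0&1\\-1&2\end{smallmatrix}\right]_{23},&a<|k|<1,\\\Pi\left[\begin{smallmatrix}0&1\\-1&2\end{smallmatrix}\right]_{23}\left[\begin{smallmatrix}1&-1\\1&0\end{smallmatrix}\right]_{14},&|k|<a.\end{cases}\tag{3.7}$$

By Lemma 1, thin lenses can be chosen with $\operatorname{Re}\lambda_1<0$ on $\partial\Omega_2$ and $\operatorname{Re}(\lambda_2\pm\lambda_1)<0$ on $\partial\Omega_1$. Away from $\pm a,\pm1,\pm b$, all jumps off $(-b,b)$ are then exponentially close to 1. On $(-b,b)$, Eq. (3.3) and Lemma 1 show that the diagonal entries of the $2\times2$ blocks in Eq. (3.7) become exponentially small. The other entries are unchanged.

We surround the following points, and their opposites, by disjoint discs. The radii are small fixed multiples of the stated values. The last column gives the size $\nu$ of the local exponent on the circle.

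| Range | Centre | Radius | $\nu$ |
|---|---|---|---|
| (I), (C) | $b$ | $b$ | $N$ |
| (I), (C) | $1$ | $1$ | $s$ |
| (II) | $b$, $1$ | $u^{-2}$ | $s/u$ |
| (II) | $a$ | $au^{-2}$ | $sa^3/u$ |

In (C) we add a fixed disc around 0.

The contours must work uniformly in each range. On compact sets of $u$ away from $\sqrt2$ this follows by continuity. Three limits remain.

*The limit $u\to0$.* For $|k|\ge b/2$, Eqs. (3.1) and (3.5) give

$$\lambda_1+\lambda_2=2ik\,(1+O(\epsilon^2)),\qquad\lambda_2-\lambda_1=\epsilon\,\frac{(z^2-1)^{3/2}}z\,(1+O(\epsilon^2)),\qquad z=\frac kb.$$

For $z=e^{it}$, $0<t<\pi$, we have

$$(z^2-1)^{3/2}/z=(2\sin t)^{3/2}e^{i(3\pi/4+t/2)},\tag{3.8}$$

whose real part is at most $-1/\sqrt2$ times its modulus. We therefore take for $\Omega_1,\Omega_2$ the half discs of radii $b$ and $2b$. On the outer half circle $\operatorname{Re}(\lambda_1+\lambda_2)\le-\operatorname{Im}k$, since this real part vanishes on the axis. Hence $\operatorname{Re}\lambda_1\le-c\epsilon$ there. For bounded $k$ in the upper half plane, $\lambda_2\to i\sqrt{k^2-1}$.

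*The limit $u\to\infty$.* With $\varrho=2u\rho$ we have $u\lambda=-\frac18(\varrho+3)^{3/2}(\varrho-1)^{1/2}$, independently of $u$. For $\operatorname{Re}k>0$ we keep the contours fixed in the variable $\varrho$. For large $\varrho$ with $|\arg\varrho|\le\pi/8$, we have $\operatorname{Re}(\lambda_2\pm\lambda_1)\le-c|\varrho|/u$. So $\partial\Omega_1$ can be continued along a ray in this sector, and closed along $|\rho|=2$.

*The limit $u\to\sqrt2$.* Outside a fixed disc around 0 we use small perturbations of the contours for $u=\sqrt2$, for which $\partial\Omega_2$ leaves 0 at the angle $\pi/6$. In (II), inside that disc, $\lambda_1$ equals $i(k^2-a^2)^{3/2}$ times an analytic function close to a positive constant. We let $\partial\Omega_2$ leave $a$ at the angle $\pi/6$, so that $\operatorname{Re}\lambda_1\le-c|k^2-a^2|^{3/2}$ on it. The disc in (C) is treated below.

In each case the neglected jumps are $O(e^{-c\nu})$ on the scale of the corresponding disc, and decay exponentially beyond it.

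### The approximate solution

Put $L_\pm=L_{23}\pm L_{14}$. The matrices $\Pi,L_+,L_-$ have square $-1$. The matrix $L_+$ commutes with the other two, and $\Pi L_-=-L_-\Pi$. Define

$$\alpha=\frac1{4i}\log\frac{k-b}{k+b},\qquad\varphi=\frac1{8i}\log\frac{(k-1)(k+a)}{(k+1)(k-a)},\qquad\beta=\frac1{8i}\sum_{x=1,a}\log\frac{r_xk-x\rho}{r_xk+x\rho}.$$

The branches are fixed by $\alpha(\infty)=\varphi(\infty)=0$ and $\beta(\infty)=\gamma/2$, where $\gamma=\frac12[\arcsin(1/b)+\arcsin(a/b)]$. On $(-b,b)$,

$$\alpha_+-\alpha_-=\frac\pi2,\qquad\beta_++\beta_-=\frac\pi4(\mathbf 1_{|k|<1}+\mathbf 1_{|k|<a}),\qquad\varphi_+-\varphi_-=\frac\pi4(\mathbf 1_{|k|<1}-\mathbf 1_{|k|<a}).$$

It follows that

$$M=M^\circ e^{\beta L_-+\varphi L_+},\qquad M^\circ=e^{-\gamma L_-/2}e^{\alpha\Pi},\tag{3.9}$$

has on $(-b,b)$ the jumps (3.7) with the small entries removed. Moreover $M(\infty)=1$, $M(-k)=XM(k)X$ and $M^TM=1$.

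In the discs we use two standard models. Let $L=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

The Airy matrix $\Psi_A(z)$ of [12] has the jump $1+e_{12}$ on $z>0$ and $L$ on $z<0$. It has the jump $1+e_{21}$ on one arc in each of the sectors $\pi/3<\pm\arg z<\pi$. With $\xi=\frac23z^{3/2}$,

$$m_A:=z^{-L/4i}\Psi_Ae^{\xi\sigma_3}=1+\frac{\sigma_3+6i\sigma_1}{72\,\xi}+O(\xi^{-2}).\tag{3.10}$$

The Bessel matrix $\Psi_B(z)$, as in [3], is defined through Hankel functions of argument $\sqrt z$:

$$(1,i)\Psi_B=\sqrt{\tfrac\pi2}\,e^{i\pi/4}\big(H_0^{(1)},H_0^{(2)}\big),\qquad(1,-i)\Psi_B=\sqrt{\tfrac{\pi z}2}\,e^{3i\pi/4}\big(H_1^{(1)},H_1^{(2)}\big).$$

Its only jump is $\left(\begin{smallmatrix}0&1\\-1&2\end{smallmatrix}\right)$, on $z<0$. With $\xi=i\sqrt z$,

$$m_B:=z^{-L/4i}\Psi_Be^{-\xi\sigma_3}=1-\frac{\sigma_3+2i\sigma_1}{8\,\xi}+O(\xi^{-2}).\tag{3.11}$$

Set $\tilde M=M$ outside the discs. In the discs around $1$, $a$ and $0$, we first multiply $T$ and $M$ on the right by $\Pi$ below the axis. This removes the factor $\Pi$ from Eq. (3.7). We then define $\tilde M$ as follows, where the value of $\xi$ is given above the axis and determines a conformal map $z(k)$.

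- At $b$: $\tilde M=M[m_A]_{12}[\sigma_3m_A\sigma_3]_{34}$, with $\xi=s(\lambda_2-\lambda_1)/2$.
- At $1$: $\tilde M=M[m_B]_{23}$, with $\xi=s\lambda_2$.
- At $a$: $\tilde M=M[\sigma_1m_A\sigma_1]_{14}$ above the axis and $M[\sigma_3m_A\sigma_3]_{14}$ below it, with $\xi=s\lambda_1$ and $z>0$ for $k<a$.

The opposite discs follow by symmetry.

In each disc, $M$ times the power of $z$ has no jump and at most a square root singularity, so it is analytic. Hence $\tilde M$ has the jumps of $T$ there, apart from the exponentially small entry $2e^{2s\lambda_2}$ near $\pm a$. On each circle

$$M^{-1}\tilde M=1+\mathcal A/s+O(\nu^{-2}),\qquad\mathcal A/s=O(1/\nu).$$

The matrix $\mathcal A(k,u)$ is read from Eqs. (3.10) and (3.11), and $M\mathcal AM^{-1}$ is meromorphic in the disc.

### The error

Consider (I) and (II) first. The matrix $R=T\tilde M^{-1}$ has a jump $1+w$ on the circles and the remaining arcs.

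Outside the discs, the last factor of $M$ in Eq. (3.9) and its inverse are uniformly bounded. For $\varphi$ this follows from the choice of radii. In $\beta$, each logarithm has an argument $(1-t)/(1+t)$, and $1-t^2=b^2(k^2-x^2)/(r_xk)^2$ stays away from 0.

The factor $M^\circ$ is not bounded as $u\to\infty$. We therefore work with the norm $\|\mu M^\circ\|_{L^2}$. Up to constant unitary factors, $M^\circ$ is diagonal with entries $[(k-b)/(k+b)]^{\pm1/4}$. Our contours are uniformly Carleson: their length in any disc is at most a constant times its radius. The weights $|(k-b)/(k+b)|^{\pm1/2}$ satisfy the Muckenhoupt condition uniformly on them. The Cauchy operator $C_-$ is therefore uniformly bounded in this norm [16].

Multiplication by $w$ has norm $O(\max1/\nu)$. So $\mu=1+C_-(\mu w)$ is solved by iteration once every $\nu$ is large, and the norm of $\mu-1$ is $O(\mathcal E^{1/2})$, where

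$$\mathcal E=\sum_{\rm circles}\nu^{-2}\oint\Big(\Big|\frac{k-b}{k+b}\Big|^{1/2}+\Big|\frac{k+b}{k-b}\Big|^{1/2}\Big)|dk|=\begin{cases}O(b/N^2)&\text{in (I)},\\O(u/s^2a^5)&\text{in (II)}.\end{cases}$$

The coefficients of $R=1+R_1/k+R_2/k^2+\cdots$ are $R_j=-\frac1{2\pi i}\int k^{j-1}\mu w\,dk$. By the Cauchy–Schwarz inequality,

$$R_j=\frac1s\sum\operatorname{res}\big(k^{j-1}M\mathcal AM^{-1}\big)+O(b^{j-1}\mathcal E),\qquad j=1,2.$$

Near infinity $Y=e^{-s\ell\Sigma_\tau}RMe^{s\Lambda-\Theta}$. The matrix $M^{-1}M'$ is antisymmetric, so it does not contribute to Eq. (2.5). With Eq. (3.2) we obtain

$$s\partial_s\big(\log E_2+s^2f\big)=A(u)+O(s\mathcal E),\tag{3.12}$$

$$A(u)=-i\sum\operatorname{res}\operatorname{tr}(\mathcal AZ),\qquad Z=M^{-1}\Sigma_sM.$$

The contribution of $R$ to $\partial_\tau\log E_2$ is $-\frac12\operatorname{tr}\{(2R_2-R_1^2)\Sigma_\tau+R_1[M_1,\Sigma_\tau]\}$, where $M=1+M_1/k+\cdots$. In (I) we have $M_1=O(b)$, $R_1=O(b/N)$ and $\tau b^2=O(N)$. Hence, uniformly in (I) for large $N$,

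$$\tau\partial_\tau\big(\log E_2+s^2f\big)=\tilde A(u)+O(1/N).\tag{3.13}$$

Here $\tilde A$ is a continuous function whose value will not be needed.

### The critical range

In (C), $\tilde W=W(-\rho)$ continues from the first quadrant to an odd conformal function of $k$ near 0. By Eq. (3.4),

$$\lambda_1=i\big[(1+\epsilon^2)(1-2\epsilon^2)\tilde W+2\epsilon^4\tilde W^3+\cdots\big].$$

The cubic normal form of [17] gives $s\lambda_1=i(\frac43z^3+y_*z)$. Here $s^{-1/3}z$ is odd and conformal in $k$, and both $s^{-1/3}z$ and $s^{-2/3}y_*$ are analytic in $u$. Up to factors $1+O(u-\sqrt2)$,

$$y_*=y,\qquad\partial_sy_*=2(3s)^{-1/3}=\frac{d\tilde W}{dz}\Big|_{z=0}.\tag{3.14}$$

We use the Riemann–Hilbert problem of the Hastings–McLeod solution of Painlevé II. It asks for $m(z)\to1$ with the jumps

$$1-e^{2i(4z^3/3+y_*z)}e_{12}\ \ \text{on}\ \arg z=\tfrac\pi6,\tfrac{5\pi}6,\qquad1+e^{-2i(4z^3/3+y_*z)}e_{21}\ \ \text{on}\ \arg z=-\tfrac\pi6,-\tfrac{5\pi}6.$$

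It is solvable for every real $y_*$, and $m=1+m_1/z+\cdots$ satisfies $-i\operatorname{tr}(m_1\sigma_3)=(\log F_2)'(y_*)$; see [18, Section 2], after a constant conjugation. For $y_*$ bounded below and $z$ large, $m_1=O(e^{-y_*})$ and the remainder is $O(e^{-y_*}z^{-2})$. For large $y_*$ this follows by moving the contours into $|\operatorname{Im}z|\ge\frac12$.

In the disc around 0 we let $\partial\Omega_2$ follow these rays and take $\tilde M=M[m]_{14}$. The estimates above still apply. The new circle adds $-i\operatorname{res}\operatorname{tr}(m_1Z)/z$ to $\partial_s\log E_2$, the trace being over the block $(1,4)$, with an error $O(s^{-2/3}e^{-y_*})$. By Eq. (4.1) below, $Z_{11}=-Z_{44}=d\tilde W/dk$ and $Z_{14}(0)=0$. With Eq. (3.14) we get, in (C),

$$\partial_s\big(\log E_2+s^2f\big)=\frac{A(u)}s+\big[1+O(u-\sqrt2)\big]\partial_s\log F_2(y_*)+O\big(s^{-2}+s^{-2/3}e^{-y_*}\big).\tag{3.15}$$

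## 4. The function $A(u)$

The matrix $\Sigma_s$ commutes with $\Pi$ and anticommutes with $L_\pm$. So the symmetric matrix $Z$ equals

$$Z=e^{-2\varphi L_+}\big[(\cos\gamma+L_-\sin\gamma\cos2\alpha)\,e^{-2\beta L_-}-\Pi L_-\sin\gamma\sin2\alpha\big]\Sigma_s.$$

We work in the first quadrant, where $\cos2\alpha=-ik/\rho$ and $\sin2\alpha=b/\rho$. Put $\psi=2(\beta+\varphi)$, $k=b\sin t$, $\rho=b\cos t$ and $x=b\sin t_x$. The definitions of $\beta$ and $\varphi$ give

$$e^{2i\psi}=\frac{\sin\frac12(t-t_1)\cos\frac12(t-t_a)}{\sin\frac12(t+t_1)\cos\frac12(t+t_a)},$$

and therefore

$$\cos\psi=\frac{k\cos\gamma}{W},\qquad\sin\psi=\frac{i(\rho\sin^2\gamma+\delta)}{W\sin\gamma}.$$

We also have $b^2\sin2\gamma=r_a+ar_1$ and $2\delta\cot\gamma=1-a$. Substitution yields

$$\begin{gathered}Z_{22}=-Z_{33}=\frac{k(\rho+\delta)}{\rho W}=\frac{dW}{dk},\qquad Z_{23}=\frac{i\,[\,r_a+\rho+a(r_1-\rho)\,]}{2\rho W},\\Z_{12}=-Z_{34}=-\frac b\rho\sin\gamma\sin2\varphi.\end{gathered}\tag{4.1}$$

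The entries $Z_{11}=-Z_{44}$ and $Z_{14}$ are obtained from $Z_{22}$ and $Z_{23}$ by $\rho\to-\rho$.

By symmetry, opposite points contribute equal residues. We write $A=A_b+A_1+A_a$, one term for each pair.

*The points $\pm b$.* Let $W_0^2=r_1r_a$. Up to relative errors $O(\rho^4)$,

$$\frac{\lambda_2-\lambda_1}2=\frac{\delta\rho^3}{iW_0^3}(1+c_1\rho^2),\quad Z_{22}-Z_{11}=\frac{2b\delta}{\rho W_0}(1+c_2\rho^2),\quad2iZ_{12}=\frac{2b\delta}{\rho W_0}(1+c_3\rho^2),$$

$$c_1=\frac{\sigma^2+2\delta^2}{2W_0^4},\qquad c_2=\frac{3\sigma^2}{2W_0^4}-\frac1{2b^2},\qquad c_3=\frac{(r_a+ar_1)(r_a^2-ar_1^2)}{8b^2\delta W_0^4}.$$

The first expansion comes from Eqs. (3.4) and (3.5). For the third we use $2\varphi(b)=\psi(b)$ and $4i\varphi'(b)=r_1^{-2}-ar_a^{-2}$. By Eq. (3.10),

$$\operatorname{tr}(\mathcal AZ)=\frac{Z_{11}-Z_{22}+12iZ_{12}}{18(\lambda_2-\lambda_1)}=\frac{ibW_0^2}{18\rho^4}\big[5+(6c_3-c_2-5c_1)\rho^2+\cdots\big].$$

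The residues of $\rho^{-2}$ and $\rho^{-4}$ at $b$ are $-1/2b$ and $-1/4b^3$. Hence

$$A_b=-\frac{W_0^2}{18}\Big[\frac5{2b^2}+6c_3-c_2-5c_1\Big]=\begin{cases}-\dfrac19+\dfrac1{12(1-\epsilon^2)}-\dfrac1{12(1+\epsilon^2)}&\text{in (I), (C)},\\[2mm]-\dfrac29+\dfrac2{3(3+a)}&\text{in (II)}.\end{cases}$$

*The points $\pm1$.* By Eq. (3.11), $\operatorname{tr}(\mathcal AZ)=-(Z_{22}+2iZ_{23})/4\lambda_2$. The pole is simple, with $Z_{23}\sim iZ_{22}$ and $Z_{22}/W\sim1/2(k-1)$. Hence

$$A_1=-\frac1{4+2u(r_1-\delta)}=\begin{cases}-\dfrac1{12(1-\epsilon^2)}-\dfrac1{6(1+2\epsilon^2)}&\text{in (I), (C)},\\[2mm]-\dfrac14&\text{in (II)}.\end{cases}$$

*The points $\pm a$.* These occur only in (II), where $r_a=3r_1$ and $8r_1^2=1-a^2$. Here

$$\operatorname{tr}(\mathcal AZ)=-\frac{Z_{11}-6iZ_{14}}{36\lambda_1}=\frac{i\,[\,k(\rho-r_1)-3(r_a-\rho)-3a(r_1+\rho)\,]}{18u\,\rho\,(\rho+r_1)(r_a-\rho)^2}.$$

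Using $r_a-\rho=(k^2-a^2)/(r_a+\rho)$ to take the residue, we find

$$A_a=\frac1{4a^2}-\frac1{6a}-\frac5{18}.$$

Now add the contributions. Since $s\partial_s\epsilon^2=-\frac23\epsilon^2$ and $s\partial_sa=-(1-a^2)/a$, the sum can be written

$$A=-\frac{13}{36}+s\partial_s\log h_{\rm I}\quad\text{in (I), (C)},\qquad A=-\frac12+s\partial_s\log h_{\rm II}\quad\text{in (II)}.\tag{4.2}$$

## 5. Very strong and very weak coupling

The constants of integration come from the following limits.

**Lemma 2.** *Let $s\to\infty$.*

1. *If $N$ stays bounded, then $E_2\sim E_1\,\Phi(N)^2$.*
2. *If $\theta=s^2/4\tau$ stays bounded, then $E_2\sim E_1^2\,e^{2\theta^2}$.*

*Proof.* We may assume that $N$, respectively $\theta$, converges.

The kernel of $\mathcal R$ is the one matrix resolvent kernel, continued to the whole line:

$$\mathcal R(k,k')=\frac{\det(v(k),v(k'))}{2\pi i(k-k')},\qquad v=Y^0_+(k)\binom{e^{isk}}{e^{-isk}}.\tag{5.1}$$

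Here $Y^0$ solves the $2\times2$ problem of the sine kernel. We recall its asymptotics [3], which use only the model (3.11). Put $\chi=s\sqrt{k^2-1}$ and $M^0=[(k-1)/(k+1)]^{L/4i}$. Then

$$Y^0=R^0M^0e^{i(\chi-sk)\sigma_3},$$

with $M^0$ replaced by $M^0m_B(\chi^2)$ in $|k-1|<\frac12$, and symmetrically near $-1$. The matrix $R^0$ has determinant 1, equals $1+O(1/s)$, and is analytic in the two discs and in $\frac32<|k|\le\infty$.

*Part 1.* On the range of $S$, the operator $QS(1-SPS)^{-1/2}$ is an isometry. It follows that

$$\mathcal P:=BB^*(1+BB^*)^{-1}=Q(\mathcal R-S)Q,\qquad\operatorname{tr}\mathcal P=\operatorname{tr}SPS=2s/\pi.$$

On $(-1,1)$ we have $1\le g^{-1}\le e^\tau$, and $B^*gB\le B^*B$. So deleting $g^{-1}$ from Eq. (2.2) changes the logarithm by at most $(e^\tau-1)\operatorname{tr}\mathcal P=O(1/s)$. Thus

$$E_2/E_1\sim\det\big[1-(1-g)\mathcal P\big].$$

The region $1<|k|<2$ contributes at most $4\tau\operatorname{tr}\mathcal P\to0$ to the trace of the positive operator $\mathcal P^{1/2}(1-g)\mathcal P^{1/2}$. It can be dropped.

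For $|k|,|k'|\ge2$, Eq. (5.1) gives $\mathcal R=\sin(\chi-\chi')/\pi(k-k')+O(1/|kk'|)$, where $\chi'=\chi(k')$. In the variable $x=s/4k$ we have $g=e^{-N^3/4x^2}$, and the kernel of $\mathcal P$ becomes

$$2\cos\Big(\frac{s^2}{4x}-\frac{s^2}{4x'}-\tilde x+\tilde x'\Big)\frac{\sin(\tilde x-\tilde x')}{\pi(x-x')}+O(1/s),\qquad\tilde x=\frac{sk-\chi}2\to x.$$

This kernel is uniformly bounded, and $1-g$ is integrable. By Hadamard's inequality we may pass to the limit term by term in the Fredholm series.

By the Riemann–Lebesgue lemma, the phases $s^2/4x_j$ may be replaced in the limit by independent uniform ones. Averaging over them turns the cosines along each cycle of a permutation into a factor 2. The resulting series is that of $\Phi(N)^2$.

*Part 2.* By Eq. (2.2), we need the Hilbert–Schmidt limit of $g(k)^{1/2}\mathcal R(k,k')g(k')^{-1/2}$ on $|k|>1>|k'|$.

Near 1, the vector $v$ is $R^0$ times a constant matrix of determinant $-i\pi$ times $\sqrt s\,(\sqrt{k+1}\,J_0(\chi),\sqrt{k-1}\,J_1(\chi))^T$. Write now $\chi'=s\sqrt{1-k'^2}$. If $k$ and $k'$ are both within $\frac14$ of 1, then

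$$\mathcal R=\frac{s\big[\sqrt{(k-1)(k'+1)}\,J_1(\chi)I_0(\chi')+\sqrt{(k+1)(1-k')}\,J_0(\chi)I_1(\chi')\big]}{2(k-k')}+O(se^{\chi'}).$$

The symmetric formula holds near $-1$. In all other cases $|k-k'|\ge\frac14$ and $\mathcal R=O(se^{\chi'})$. With the weights included, the error terms have squared Hilbert–Schmidt norm $O(s^2/\tau^2)\to0$.

Put $x=\tau(k^2-1)$ and $x'=\tau(1-k'^2)$. In these variables the weighted main term is bounded by a constant times $e^{2\sqrt{\theta x'}-(x+x')/2}$. By dominated convergence and Lommel's integral, it tends in $L^2$ to

$$\mathsf B(x,x')=e^{-(x+x')/2}\int_0^\theta J_0(2\sqrt{tx})\,I_0(2\sqrt{tx'})\,dt.$$

Hence $E_2/E_1^2\to\det(1+\mathsf B^*\mathsf B)^2$.

The Laguerre polynomials have the generating function $e^tJ_0(2\sqrt{tx})=\sum_jL_j(x)t^j/j!$. In the basis of Laguerre functions, therefore,

$$\mathsf B_{jl}=\frac{(-1)^l\,\theta^{j+l+1}}{j!\,l!\,(j+l+1)}.$$

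This matrix is familiar from the Plancherel measure [19]. By Frobenius' formula its minors are $\pm\theta^{|\kappa|}\dim\kappa/|\kappa|!$, where $\kappa$ is the partition whose Frobenius coordinates are the chosen rows and columns. The determinant $\det(1+\mathsf B^*\mathsf B)$ is the sum of the squares of all minors. Since $\sum_{|\kappa|=j}(\dim\kappa)^2=j!$, it equals $e^{\theta^2}$. ∎

## 6. Proof of the theorem

*Range (I).* For bounded $N$, Eq. (1.7) is Lemma 2. For $N\to\infty$ put

$$D=\log E_2+s^2f+\frac14\log s+\frac16\log\frac{3N}4-\log h_{\rm I}-\frac1{12}\log2-5\zeta'(-1).$$

Here $s^2f=\frac12s^2+\frac98N^2-\frac1{16}\tau^2$. By Eqs. (1.1) and (1.6), we must prove that $D-\log F_2(y)\to0$. In (I) we have $F_2(y)\to1$.

Eqs. (3.12) and (4.2) give $s\partial_sD=O(1/s)$, locally uniformly in $u$. Eq. (3.13) gives $\tau\partial_\tau D=C(u)+O(1/N)$ uniformly, with $C$ continuous. Integrate $dD$ around the rectangle $[s,2s]\times[u,u']$ in the variables $(s,u)$. The result is

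$$[C(u)-C(u')]\log2=O(1/s),$$

so $C$ is constant. Now regard $D$ as a function of $s$ and $N$. Integration in $\tau$ gives, for $N\ge N_0$ and $N_0$ large,

$$D(s,N)=D(s,N_0)+3C\log(N/N_0)+O(1/N_0).\tag{6.1}$$

By Lemma 2 and Eq. (1.6), $\lim_{s\to\infty}D(s,N)=O(1/N)$ for each fixed large $N$. Letting first $s$ and then $N$ tend to infinity in Eq. (6.1) forces $C=0$. The same equation then gives $\limsup|D|=O(1/N_0)$ whenever $N\to\infty$ in (I). Since $N_0$ is arbitrary, $D\to0$.

*Range (C).* Integrate Eq. (3.15) in $s$ at fixed $\tau$, starting from $u=\sqrt2-\eta$, where $D\to0$. Along the path $ds=O(s^{1/3})\,dy_*$ and $u-\sqrt2=O(|y_*|s^{-2/3})$. The function $(\log F_2)'$ decays exponentially at $+\infty$. So the errors integrate to $O(s^{-1/3})$, and $D-\log F_2(y_*)\to0$. By Eq. (3.14), $F_2(y_*)\sim F_2(y)$. This proves (a).

*Range (II).* The condition $y\to-\infty$ means that $u>\sqrt2$ and $sa^3\to\infty$. For bounded $s^2/\tau$, Eq. (1.8) is Lemma 2. Suppose then that $s^2/\tau\to\infty$, and put

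$$\tilde D=\log E_2+s^2f+\frac12\log s-\log h_{\rm II}-\frac16\log2-6\zeta'(-1).$$

Eqs. (3.12) and (4.2) give $s\partial_s\tilde D=O(\tau/s^2a^5)$, provided $s^2a^3/\tau$ is large.

Fix a large $\theta$ and integrate at fixed $\tau$ from $s_0=2\sqrt{\theta\tau}$ to $s$. The quantity $s^2a^3/\tau$ is smallest at an end of the path, so the estimate holds throughout. The part with $a\ge\frac12$ contributes $O(1/\theta)$. On the remaining part $ds/s=O(a)\,|da|$, and the contribution is $O(1/sa^3)$.

By Lemma 2 and Eq. (1.1), $\tilde D(s_0,\tau)\to0$. Thus $\limsup|\tilde D|=O(1/\theta)$ for every large $\theta$, and (b) follows. ∎

## Appendix

We prove Eq. (1.6). Let $D_n(t)$ be the mean of $\prod_j\exp[-t\cot^2(\vartheta_j/2)]$ over the eigenangles of a Haar unitary matrix of size $n$. Put $\vartheta=2x/n$. Dominated convergence in the Fredholm series gives

$$\Phi(N)=\lim_{n\to\infty}D_n(N^3/4n^2).\tag{A.1}$$

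With $k=\cot(\vartheta/2)$ one finds $D_n=2^{n^2}(2\pi)^{-n}H_n$. Here $H_n$ is the $n\times n$ Hankel determinant of the weight $e^{-nV}$, with $V=\log(1+k^2)+tk^2/n$.

In this appendix, define $b$ and $\nu$ by $\nu=tb^2=2n/\sqrt{1+b^2}$. The function

$$\frac{V'(k)}2-\sqrt{k^2-b^2}\,\Big[\frac tn+\frac1{(1+k^2)\sqrt{1+b^2}}\Big]$$

is regular at $\pm i$ and behaves like $1/k$ at infinity. The bracket is positive on $\mathbb R$. So this is the Stieltjes transform of the equilibrium measure, and $V$ is one-cut regular. In the variable $z=k/b$ the density is $\psi(z)\sqrt{1-z^2}$, with

$$n\pi\psi(z)=\nu\Big[1+\frac1{2(z^2+b^{-2})}\Big].$$

For a fixed real analytic one-cut regular potential with equilibrium energy $I_V$, Theorem 1.1 of [20] states that

$$\log H_n=-n^2I_V+n\log2\pi-\frac1{12}\log n+\zeta'(-1)-\frac1{24}\log\frac{\pi^2\psi(1)\psi(-1)}4+o(1).$$

Thus, for each fixed $b$, the remainder $d_n$ in

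$$\log D_n=-n^2(I_V-\log2)-\frac1{12}\log\frac{n\pi\psi(1)}2+\zeta'(-1)+d_n(b)\tag{A.2}$$

tends to 0. We need to control it as $b\to\infty$.

Let $Y$ now solve the Riemann–Hilbert problem of the orthogonal polynomials, in the variable $z$. The entry $(Y^{-1}Y')_{11}$ is the mean of $\sum_j(z-z_j)^{-1}$. Hence $t\partial_t\log D_n$ is $-\nu$ times its coefficient of $z^{-3}$.

Apply the analysis of [12], taking the unit circle as the boundary of the lens. This is allowed because the reciprocal of the weight is entire. Off $[-1,1]$, the jumps then involve only $e^{\pm\nu\phi}$, where

$$\phi(z)=\int_1^z\Big(2+\frac1{z'^2+b^{-2}}\Big)\sqrt{z'^2-1}\;dz'.$$

On the lens and in the Airy discs, $\phi$ is analytic in $b^{-2}$ near 0. It vanishes at $-1$ when continued along the circle. At $b^{-2}=0$ it equals $(z^2-1)^{3/2}/z$, which has the required sign by Eq. (3.8).

The error matrix is therefore $1+R^{(1)}(z,b)/\nu+O(\nu^{-2})$, uniformly for $b\ge b_0$ and $\nu\ge\nu_0$, with $b_0,\nu_0$ large. The outer solution $[(z-1)/(z+1)]^{L/4i}$ has a logarithmic derivative with zero diagonal. The equilibrium measure gives the term $-n^2t\partial_tI_V$. It follows that

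$$t\partial_td_n=C(b)+O(1/\nu),$$

with $C$ continuous and independent of $n$.

Since $d_n(b)\to0$ for every fixed $b$, we have $C=0$. Since $\nu=(4n^2t)^{1/3}(1+O(b^{-2}))$, integration from $b_0$ gives $d_n(b)=d_n(b_0)+O(1/\nu)$.

It remains to evaluate the energy. As $t\to0$, the equilibrium density in $k$ tends to $1/\pi(1+k^2)$ and is bounded by a multiple of it. So $I_V\to\log2$. Moreover

$$n^2t\partial_tI_V=\nu\int_{-1}^1z^2\,n\psi(z)\sqrt{1-z^2}\,dz=\nu^2\Big[\frac38+O(1/b)\Big].$$

Take $t=N^3/4n^2$ and let $n\to\infty$. Then $\nu\to N$, $n^2(I_V-\log2)\to\frac9{16}N^2$ and $n\pi\psi(1)/2\to3N/4$. Eqs. (A.1) and (A.2) give Eq. (1.6). ∎

Averages of the type (1.5) are known to be governed by Painlevé III [21], a fact we have not used. The constant proposed in [21] differs from ours. It is obtained there non-rigorously, from a recursion that determines it only up to an additive term.
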